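# A lower bound on the price of a lag when smoothing is chosen by adaptive backfitting

Claude

*Autonomous unpublished manuscript*

**Summary.** Huang and Yang (2004) proved that the Bayes information criterion selects the lags of an additive autoregression consistently when the number of spline knots is prescribed. We ask whether the criterion may also choose the amount of smoothing, as in the BRUTO algorithm with cubic smoothing splines. We consider first-order autoregressions with Gaussian noise and a bounded regression function of finite roughness, and any cost $a$ per degree of freedom with $a\to\infty$ and $a/n\to0$. We construct smooth models for which, with probability tending to 1, no iteration that keeps revisiting all lags can settle on the correct lag. An entry fee of $o\{(n/a)^{1/9}\}$ degrees of freedom per lag does not help. The exponent is sharp in this class: with any exponent in $(1/9,1)$, the iteration started from the best single lag is consistent for every model. We also find the exact exponent for each model whose smoothing bias has a power rate. For $Y_t=\alpha Y_{t-1}\exp(-\rho Y_{t-1}^2)+\varepsilon_t$, with $\alpha\ne0$ and noise variance $\sigma^2$, BRUTO fails if $\rho\sigma^2>3/16$ and, from that start, is consistent if $0<\rho\sigma^2<3/16$.

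*Keywords*: Backfitting; Bayes information criterion; BRUTO; Exponential autoregression; Lag selection; Smoothing splines

## 1. Introduction

Fitting an additive autoregression involves two choices: which lags to use and how much to smooth each of them. Huang and Yang (2004) made the second choice in advance. They gave each lag a regression spline with about $n^\gamma$ knots, where $\gamma\ge1/5$ for twice-differentiable components, and proved that the Bayes information criterion (BIC) then makes the first choice consistently.

It would be more convenient to let one criterion make both choices. This is what the BRUTO algorithm does (Hastie, 1989; Hastie and Tibshirani, 1990), and Chen and Tsay (1993) proposed it for lag selection. Huang and Yang pointed out that it had no supporting theory. In their simulations it overfitted with the default cost per degree of freedom, and a cost of $\log(n)$ improved it for most processes but not for all. This leaves open whether their theorem extends to BRUTO once the cost is large enough.

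Later consistency results for additive models have also used prescribed spline spaces (Xue and Yang, 2006; Xue, 2009; Huang *et al.*, 2010; Lian, 2011). Lin and Zhang (2006) combined smoothing and selection through a convex penalty, and Belitz and Lang (2008) developed a componentwise search related to BRUTO. We know of no theorem that decides the consistency of BRUTO.

In this paper we show that no diverging cost of order $o(n)$ makes BRUTO consistent in general, and we measure what is missing. The rule of Huang and Yang charges each lag about $n^\gamma$ degrees of freedom, whereas BRUTO can admit a lag for a bounded number. We therefore add an entry fee to BRUTO and determine its critical exponent for first-order Gaussian autoregressions. The worst case exponent is $1/9$, and it is attained by the models that are easiest to estimate.

The mechanism has several precedents. Rice and Rosenblatt (1983) showed how the bias of a smoothing spline depends on behaviour at the ends of the design. Rice (1986) showed that this bias leaks into the coefficient of a correlated covariate. Shrinkage is also known to produce false selections for the lasso (Leng *et al.*, 2006; Su *et al.*, 2017). Here the bias is tied to the cost, so that raising the cost can increase the gain from a false lag as well as its price. We compare the two exactly at the level of exponents, and we prove that the leading term of the leak never vanishes in our class of autoregressions.

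Section 2 gives the model, Section 3 the estimator and Section 4 the selection rule. The lower bound and the matching upper bound are stated in Section 5, and Section 6 treats examples. Proofs are in Appendix A.

## 2. The model

Let $\{Y_t\}$ be the stationary Markov chain

$$Y_t=\mu(Y_{t-1})+\varepsilon_t,\tag{1}$$

where $\varepsilon_t$ is $N(0,\sigma^2)$, $\sigma>0$, and independent of the past. We observe $(Y_t,Y_{t-1},\ldots,Y_{t-d})$ for $t=1,\ldots,n$, with $d\ge2$ fixed.

Write $J(g,h)=\int_{\mathbb R}g''h''$ and $J(g)=J(g,g)$. Let $\mathbb H$ be the space of functions with a locally absolutely continuous derivative and $J(g)<\infty$. We make the following assumption.

(a) The function $\mu$ belongs to $\mathbb H$, is bounded and is not constant.

The set of significant lags is then $\{1\}$. We denote the density of $Y_t$ by $p$, and write $\langle g,h\rangle=\int ghp$ and $\|g\|^2=\langle g,g\rangle$. The relation $x\lesssim y$ means that $x/y$ is bounded, and $x\asymp y$ means that $x\lesssim y\lesssim x$.

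## 3. Smoothing spline estimation

For $u,v\in\mathbb R^n$ let $\langle u,v\rangle_n=n^{-1}\sum_tu_tv_t$, with norm $\|\cdot\|_n$. The cubic smoothing spline of $v$ on lag $j$ minimizes

$$\frac1n\sum_{t=1}^n\{v_t-g(Y_{t-j})\}^2+\lambda J(g),\qquad g\in\mathbb H.\tag{2}$$

Its vector of fitted values is $S_j(\lambda)v$. We allow $\lambda=\infty$, which gives the linear fit. The degrees of freedom, excluding the constant, are $D_j(\lambda)=\operatorname{tr}\{S_j(\lambda)\}-1\ge1$.

Let $\mu_\lambda$ minimize the population criterion $\|\mu-g\|^2+\lambda J(g)$, and define the squared bias $B(\lambda)=\|\mu-\mu_\lambda\|^2$.

*Lemma 1.* Under assumption (a), $\lambda^2\lesssim B(\lambda)\lesssim\lambda$ for $0<\lambda\le1$.

*Definition 1.* The model has bias index $\beta\in[1,2]$ if $B(\lambda)=\lambda^{\beta+o(1)}$ as $\lambda\to0$.

## 4. Selection of significant lags

A *state* consists of a lag set $s\subset\{1,\ldots,d\}$ and, for each $j\in s$, a centred vector $f_j\in\mathbb R^n$ and a smoothing parameter $\lambda_j$. Given a cost $a$ and an entry fee $F\ge0$, its criterion is

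$$\frac{\|Y-\bar Y-\sum_{j\in s}f_j\|_n^2}{\big[1-n^{-1}-(a/n)\sum_{j\in s}\{D_j(\lambda_j)+F\}\big]^2},\tag{3}$$

which is taken to be infinite unless the expression in square brackets is positive. For $F=0$ this is the modified generalized cross-validation criterion of BRUTO. The choice $a=\log(n)$ is the BIC type of cost that Huang and Yang tried.

An *update* of lag $j$ holds the other components fixed and forms the partial residual $U=Y-\bar Y-\sum_{k\in s\setminus\{j\}}f_k$. It then minimizes expression (3) among the following options: leave $j$ out, or include it with $f_j=S_j(\lambda)U$ and $\lambda_j=\lambda\in(0,\infty]$. Ties may be broken in any way.

A *run* is an infinite sequence of updates that visits every lag infinitely often. It *settles on* $s$ if its lag set equals $s$ from some point onwards. In particular, a fixed point of the updates gives a run that settles on its lag set. A run has the *standard start* if it begins with the empty state and first updates the lag that yields the smallest criterion.

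*Definition 2.* The rule *fails* if, with probability tending to 1, no run settles on $\{1\}$, whatever its initial state and order of updating. The rule *succeeds* if, with probability tending to 1, every run with the standard start has lag set $\{1\}$ after each update.

These definitions concern the exact iteration, without the stopping tolerances and caps on degrees of freedom that software imposes.

## 5. Inconsistency and the minimal entry fee

We make the following assumption on the tuning constants.

(b) The non-random sequences $a=a_n$ and $F=F_n$ satisfy $a\to\infty$ and $a(1+F)/n\to0$.

Define

$$\gamma(\beta)=\frac{4\beta-7}{4\beta+1},\tag{4}$$

so that $\gamma(7/4)=0$ and $\gamma(2)=1/9$. Our first result is the lower bound.

*Theorem 1.* Under assumptions (a) and (b), the rule fails in each of the following cases:

(i) $B(\lambda)=o(\lambda^{7/4})$ and $F$ is bounded;

(ii) $B(\lambda)=O(\lambda^\beta)$ for some $\beta\in(7/4,2]$, and $F=o\{(n/a)^{\gamma(\beta)}\}$.

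In both cases, with probability tending to 1, an update of lag 2 applied to the optimally smoothed fit on lag 1 admits lag 2.

The next result shows that the exponents cannot be improved.

*Theorem 2.* Suppose that assumptions (a) and (b) hold and that $1+F\ge(n/a)^\gamma$ for a fixed $\gamma\in[0,1)$. The rule succeeds in each of the following cases:

(i) $\gamma>1/9$;

(ii) the model has bias index $\beta$ and $\gamma>\gamma(\beta)$.

Thus BRUTO itself, which has $F=0$, succeeds when $\beta<7/4$ and fails when $\beta>7/4$. The boundary is the same for all costs that satisfy assumption (b).

Here is the calculation behind equation (4). Put $\tau=a/n$. The criterion balances the squared bias $\lambda^\beta$ against the charge $\tau\lambda^{-1/4}$, and so it chooses $\lambda\approx\tau^{4/(4\beta+1)}$. Unlike least squares residuals, smoothing spline residuals have an inner product of order $\lambda$ with a fixed smooth function. A false lag can therefore reduce the mean-squared error by about $\lambda^2$, at a price of about $\tau(1+F)$. These two quantities balance when $1+F\approx\tau^{-\gamma(\beta)}$.

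## 6. Examples

*Lemma 2.*

(i) If $\mu$ is not constant, has four continuous derivatives and vanishes outside a bounded interval, then $B(\lambda)\asymp\lambda^2$.

(ii) If $\mu(y)=\alpha y\exp(-\rho y^2)$, with $\alpha\ne0$ and $\rho>0$, then the bias index is $\min(2,1+4\rho\sigma^2)$.

(iii) If $\mu(y)=-0.4(3-y^2)/(1+y^2)$, then the bias index is 1.

By theorem 1, every function in part (i) defeats every fee of order $o\{(n/a)^{1/9}\}$. Part (ii) and the two theorems give the following phase transition.

*Corollary 1.* For the exponential autoregression in lemma 2(ii), and any cost with $a\to\infty$ and $a/n\to0$, BRUTO succeeds if $\rho\sigma^2<3/16$ and fails if $\rho\sigma^2>3/16$. In the latter case the critical exponent of the entry fee is

$$\min\Big(\frac19,\ \frac{16\rho\sigma^2-3}{16\rho\sigma^2+5}\Big).$$

All these processes satisfy the assumptions of theorem 1 of Huang and Yang (2004), on any compact box on which $\mu$ is not constant. Their conclusion therefore does not carry over to BRUTO.

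Part (iii) is their model NLAR1U1. BRUTO succeeds for it, but fails once $\mu$ is multiplied by a smooth compactly supported function that equals 1 on an arbitrarily long interval. Our results are asymptotic and do not account for the overfitting that they observed for this model with $n\le500$. We also make no claim about the boundary case $\rho\sigma^2=3/16$, or about sufficient fees when there are several significant lags.

## Appendix A: Proofs

The positive constants $c$ and $C$ may depend on $\mu$, $\sigma$ and $d$. Throughout, $\tau=a/n$.

### A.1. Preliminaries

Let $\varphi$ be the $N(0,\sigma^2)$ density. The transition density $\varphi\{x-\mu(y)\}$ is bounded below for $x\in[0,1]$, uniformly in $y$. By Doeblin's theorem the chain is uniformly mixing at a geometric rate, so the maximal correlation between past and future decays geometrically (Bradley, 2005). Hence, for square integrable $\psi$,

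$$\operatorname{var}\Big\{n^{-1}\sum_t\psi(Y_t,\ldots,Y_{t-d})\Big\}\le Cn^{-1}E(\psi^2).\tag{5}$$

Write $p=\varphi Z$ and define $w$ by

$$Z(x)=\int\exp\Big\{\frac{x\mu(y)-\mu(y)^2/2}{\sigma^2}\Big\}p(y)\,dy,\qquad w(x,m)=\frac{\exp\{(xm-m^2/2)/\sigma^2\}}{Z(x)}.$$

The derivatives of $\log Z$ are the cumulants of $\mu(y)/\sigma^2$ under the density $w\{x,\mu(y)\}p(y)$, so each of them is bounded. Therefore

$$\log p(x)=-\frac{x^2}{2\sigma^2}+O(1+|x|),\qquad|(\log p)'(x)|\le C(1+|x|).\tag{6}$$

For $j\ge2$, the joint density of $(Y_{t-1},Y_{t-j})$ is at most $Ce^{C|x|}p(x)p(y)$. Define

$$T_jh(x)=E\{h(Y_{t-j})\mid Y_{t-1}=x\}=E[h(Y_{t-j})\,w\{x,\mu(Y_{t-2})\}].$$

Differentiating $w$ gives

$$|(T_jh)^{(k)}(x)|\le Ce^{C|x|}\|h\|,\qquad k=0,1,2.\tag{7}$$

Give $\mathbb H$ the norm $\|g\|_{\mathbb H}^2=g(0)^2+g'(0)^2+J(g)$, with reproducing kernel $K$. Let $\langle g,h\rangle_\lambda=\langle g,h\rangle+\lambda J(g,h)$, with norm $\|\cdot\|_\lambda$. Taylor's formula gives $\{g(x)-g(0)-xg'(0)\}^2\le|x|^3J(g)$. It follows that $K(x,x)\le C(1+|x|)^3$ and that $\|g\|^2+J(g)\asymp\|g\|_{\mathbb H}^2$.

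We write $g_{[j]}$ for the vector with entries $g(Y_{t-j})$, and omit the subscript when $j=1$. Let $\langle g,h\rangle_{n,\lambda}=\langle g,h\rangle_n+\lambda J(g,h)$. The normal equations for problem (2) show that

$$\langle v,S_j(\lambda)v\rangle_n=\sup_{g\in\mathbb H}\frac{\langle v,g_{[j]}\rangle_n^2}{\|g_{[j]}\|_n^2+\lambda J(g)}.\tag{8}$$

In an orthonormal basis that does not depend on $\lambda$, $S_j(\lambda)$ is diagonal with entries $1$, $1$ and $k_i/(k_i+\lambda)$, where $k_i>0$ (Demmler and Reinsch, 1975). Thus $0\le S_j\le I$, $S_j$ decreases in $\lambda$ and $dS_j/d\lambda=-S_j(I-S_j)/\lambda$.

Finally, $\chi_L$ denotes a smooth function with values in $[0,1]$ that equals 1 on $[-L,L]$, vanishes outside $[-L-1,L+1]$ and has its first two derivatives bounded uniformly in $L$.

### A.2. Proof of lemma 1

Put $b_\lambda=\mu-\mu_\lambda$ and $A(\lambda)=\|b_\lambda\|_\lambda^2$. The population normal equations are

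$$\langle b_\lambda,g\rangle_\lambda=\lambda J(\mu,g),\qquad g\in\mathbb H.\tag{9}$$

The embedding of $\mathbb H$ in $L^2(p)$ is injective, and it is compact because $\int K(x,x)p(x)\,dx<\infty$. The functions in $\mathbb H$ that are $L^2(p)$-orthogonal to all linear functions therefore have a $J$-orthonormal basis that is also orthogonal in $L^2(p)$, with squared norms $\zeta_i>0$. Let $m_i$ be the coefficients of $\mu$ after removing its linear projection. Then $\sum m_i^2=J(\mu)$ and

$$B(\lambda)=\lambda^2\sum_i\frac{m_i^2\zeta_i}{(\zeta_i+\lambda)^2},\qquad A(\lambda)=\lambda^2\sum_i\frac{m_i^2}{\zeta_i+\lambda}.$$

Some $m_i$ is non-zero by assumption (a), so $B(\lambda)\ge c\lambda^2$ for $\lambda\le1$. Moreover,

$$B(\lambda)\le A(\lambda)=\lambda\int_0^\lambda B(u)u^{-2}\,du\le\lambda J(\mu).\tag{10}$$

This proves the lemma.

We record three consequences of expression (10). First, $A(\lambda)=o(\lambda)$. Second, a bound $O(\lambda^\beta)$ or $o(\lambda^\beta)$ with $\beta>1$ passes from $B$ to $A$. Third, if the bias index is $\beta\in[1,2]$, then $A(\lambda)=\lambda^{\beta+o(1)}$.

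### A.3. Proof of lemma 2

By equation (9), $A(\lambda)=\lambda^2\sup_gJ(\mu,g)^2/\|g\|_\lambda^2$. Write

$$J(\mu,g)=\int(\chi_L\mu'')''g+\int(1-\chi_L)\mu''g''.$$

The Cauchy–Schwarz inequality gives

$$B(\lambda)\le A(\lambda)\le\lambda^2\int\frac{\{(\chi_L\mu'')''\}^2}{p}+\lambda\int_{|x|>L}(\mu'')^2.\tag{11}$$

A large fixed $L$, together with lemma 1, proves part (i).

Now take $L^2=2\sigma^2\log(1/\lambda)$. Let $g$ be the translate to $[L,L+1]$ of a fixed non-zero, non-negative smooth function supported in $[0,1]$. By expression (6), $p=\lambda^{1+o(1)}$ on this interval. Integration by parts in equation (9) gives $\lambda\int\mu^{(4)}g=\langle b_\lambda,g+\lambda g^{(4)}/p\rangle$. Hence

$$B(\lambda)\ge\lambda^{1+o(1)}\Big(\int\mu^{(4)}g\Big)^2.\tag{12}$$

In part (ii), put $\kappa=4\rho\sigma^2$. Each derivative of $\mu$ is a non-zero polynomial times $\exp(-\rho x^2)$. The two terms on the right of inequality (11) are therefore at most $\lambda^{\min(2,1+\kappa)+o(1)}$ and $\lambda^{1+\kappa+o(1)}$. Since $\mu^{(4)}$ eventually has constant sign, inequality (12) gives $B(\lambda)\ge\lambda^{1+\kappa+o(1)}$. Also $B(\lambda)\ge c\lambda^2$, and part (ii) follows.

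In part (iii), $x^6\mu^{(4)}(x)$ has a non-zero limit, so inequality (12) gives $B(\lambda)\ge\lambda^{1+o(1)}$. Lemma 1 supplies the upper bound.

### A.4. Degrees of freedom, noise and empirical inner products

Put $\lambda_-=a^3/n^4$, $\lambda_0=n^{-5/6}$ and $e_t=\mu(Y_{t-1})-E\{\mu(Y_{t-1})\mid Y_{t-2}\}$.

*Lemma 3.* Under assumptions (a) and (b), the following statements hold for all $j$ with probability tending to 1.

(i) $D_j(\lambda)\asymp1+\lambda^{-1/4}$ for $\lambda_-\le\lambda\le\infty$, and $\operatorname{tr}[S_j(\lambda)\{I-S_j(\lambda)\}]\asymp\lambda^{-1/4}$ for $\lambda_-\le\lambda\le c$.

(ii) $\langle\varepsilon,S_j(\lambda)\varepsilon\rangle_n\le a^{-1/2}\tau(1+\lambda^{-1/4})$ for all $\lambda\in(0,\infty]$. For $j\ge2$ the same bound holds with $e$ in place of $\varepsilon$.

*Proof.* Fix $j$, write $X_t=Y_{t-j}$ and omit the index $j$. We may assume that $n^{-1}\sum|X_t|^7\le C$ and that the sample variance of the $X_t$ is at least $c$. Taylor's formula then gives $\|g\|_{\mathbb H}^2\le C\{\|g\|_n^2+J(g)\}$.

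Let $K_n$ be the matrix with entries $K(X_s,X_t)/n$, and put $\tilde S(\lambda)=K_n(K_n+\lambda I)^{-1}$. This matrix satisfies equation (8) with $\|g\|_{\mathbb H}^2$ in place of $J(g)$. Thus $\tilde S\le S\le C\tilde S$ for $\lambda\le1$. The eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $K_n$ are the min–max values of $\|g\|_n^2/\|g\|_{\mathbb H}^2$.

*Upper bound for the eigenvalues.* Fix an integer $m\ge1$. The empirical mass $\pi_l$ of $[l,l+1)$ is at most $C(1+|l|)^{-7}$. For $-m\le l<m$ put $m_l=\max(1,\lceil m\pi_l^{1/4}\rceil)$. Using at most $2m_l$ points, including $l$, cut $[l,l+1)$ into open pieces of length at most $1/m_l$ and mass at most $\pi_l/m_l$. Together with the point $m$, this uses at most $Cm$ points.

Suppose that $g$ and $g'$ vanish at all these points. On a piece $P$ we have $g^2\le m_l^{-3}\int_P(g'')^2$, and for $|x|>m$ we have $g(x)^2\le m^{-4}|x|^7J(g)$. Thus $\|g\|_n^2\le Cm^{-4}J(g)$ on a subspace of codimension at most $Cm$. Since also $\kappa_1\le\operatorname{tr}(K_n)\le C$, we obtain $\kappa_i\le Ci^{-4}$. Therefore, for $\lambda\le1$,

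$$\operatorname{tr}\tilde S(\lambda)\le\log\det(I+K_n/\lambda)\le C\lambda^{-1/4}.\tag{13}$$

*Lower bound for the eigenvalues.* Let $m\le na^{-3/4}$ be a power of 2, and divide $[0,1)$ into $m$ equal bins. Each has probability at least $2c/m$. By inequality (5), the sum of the squared errors of the empirical bin masses has mean at most $C/n$. It exceeds $c^2/(2m)$ with probability at most $Cm/n$, and these probabilities sum over $m$ to $O(a^{-3/4})$.

Outside these events, at least $m/2$ bins have empirical mass at least $c/m$, and at least $m/4$ of them are pairwise non-adjacent. Choose functions with disjoint supports, each equal to 1 on one of these bins and having squared $\mathbb H$-norm at most $Cm^3$. Their span shows that $\kappa_{\lceil m/4\rceil}\ge cm^{-4}$. Taking $m\le\lambda^{-1/4}<2m$ gives $\operatorname{tr}\tilde S(\lambda)\ge c\lambda^{-1/4}$ for $\lambda_-\le\lambda\le1$.

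Since $\operatorname{tr}(S)/2\le D\le\operatorname{tr}(S)$, and $1\le D(\lambda)\le D(1)$ for $\lambda\ge1$, the first assertion of part (i) follows. For $M>1$, the diagonal form of $S$ gives

$$\{D(\lambda)-D(M\lambda)\}/M\le\operatorname{tr}[S(\lambda)\{I-S(\lambda)\}]\le D(\lambda).$$

A large constant $M$ yields the second assertion.

*The noise.* We use the method of mixtures (de la Peña *et al.*, 2009; Abbasi-Yadkori *et al.*, 2011). Let $W$ be a centred Gaussian process with covariance $\sigma^2K/(n\lambda)$, independent of the data. Successive conditioning gives

$$E\exp\Big[\sigma^{-2}\sum_t\{\varepsilon_tW(X_t)-W(X_t)^2/2\}\Big]\le1.$$

Integrating first over $W$ turns this into

$$E\big[\det(I+K_n/\lambda)^{-1/2}\exp\{n\langle\varepsilon,\tilde S(\lambda)\varepsilon\rangle_n/(2\sigma^2)\}\big]\le1.$$

Hence $n\langle\varepsilon,\tilde S\varepsilon\rangle_n\le\sigma^2\{\log\det(I+K_n/\lambda)+2x\}$ with probability at least $1-e^{-x}$. Apply this with $\lambda=16^{-l}$ and $x=a^{1/4}+l$, for $l=0,1,\ldots$. Inequality (13), the bound $S\le C\tilde S$ and monotonicity in $\lambda$ give part (ii) for $\varepsilon$.

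For $j\ge2$, $X_t$ is determined by the past up to time $t-2$. Given that past, $e_t$ is bounded and centred. By Hoeffding's lemma the same argument applies to $e$, with $\sup|\mu|$ in place of $\sigma$. ∎

*Lemma 4.* Under assumptions (a) and (b), the following inequalities hold for all $g,h\in\mathbb H$ with probability tending to 1:

(i) $|\langle g_{[j]},h_{[j]}\rangle_n-\langle g,h\rangle|\le n^{-1/80}\|g\|_{\lambda_0}\|h\|_{\lambda_0}$ for all $j$;

(ii) $|\langle g,h_{[j]}-T_jh\rangle_n|\le n^{-1/4}\|g\|_{\lambda_0}\|h\|_{\lambda_0}$ for $j\ge2$;

(iii) $\langle\varepsilon,T_jh\rangle_n^2\le a^{-1/2}\tau\|h\|^2$ for $j\ge2$.

*Proof.* We use a Hilbert–Schmidt bound of the kind familiar from kernel ridge regression (Caponnetto and De Vito, 2007). For $\lambda\le1$ let $Q_\lambda(x)=\sup_gg(x)^2/\|g\|_\lambda^2$. We claim that

$$Q_\lambda(x)\le C(1+|x|)^6\min\{\lambda^{-1},\lambda^{-1/4}p(x)^{-3/4}\}.\tag{14}$$

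Appendix A.1 gives $Q_\lambda(x)\le C(1+|x|)^3/\lambda$. This proves the claim if $\ell=\{\lambda/p(x)\}^{1/4}$ exceeds $1/(1+|x|)$. Otherwise $p\asymp p(x)$ on $[x,x+\ell]$ by expression (6), and the claim follows from the Sobolev inequality

$$g(x)^2\le C\Big\{\ell^{-1}\int_x^{x+\ell}g^2+\ell^3\int_x^{x+\ell}(g'')^2\Big\}.$$

The minimum in inequality (14) is at most $\lambda^{-7/12}p^{-5/12}$, so $E\{Q_\lambda(Y_t)^2\}\le C\lambda^{-7/6}$. The second term in the minimum and the bound on the joint density give $E\{Q_\lambda(Y_{t-1})Q_\lambda(Y_{t-j})\}\le C\lambda^{-1/2}$ for $j\ge2$.

Take an orthonormal basis $\{\psi_k\}$ for $\|\cdot\|_{\lambda_0}$, so that $\sum_k\psi_k^2=Q_{\lambda_0}$. The squared norm of a bilinear form is at most the sum of its squared entries in this basis. In parts (i) and (ii) the entries are centred sample averages, so inequality (5) applies.

In part (i) the expected sum is at most $Cn^{-1}\lambda_0^{-7/6}=Cn^{-1/36}$. In part (ii), bound the conditional variance of $\psi_l(Y_{t-j})$ given $Y_{t-1}$ by its conditional second moment. The expected sum is then at most $Cn^{-1}\lambda_0^{-1/2}=Cn^{-7/12}$.

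For part (iii), use an orthonormal basis of $L^2(p)$. Inequality (7) gives $\sum_l(T_j\psi_l)(x)^2\le Ce^{C|x|}$, so the squared norm of $h\mapsto\langle\varepsilon,T_jh\rangle_n$ has mean at most $C/n$. Markov's inequality completes all three parts. ∎

From now on we work on events, with probability tending to 1, on which lemmas 3 and 4 hold and the finitely many fixed sample averages used below are within $o(1)$ of their means. All remaining estimates are deterministic on these events.

Since $\tau\lambda_-^{-1/4}=a^{1/4}\to\infty$, a finite criterion requires every $\lambda_j$ to exceed $\lambda_-$. In that range the bound in lemma 3(ii) is uniformly $o(1)$.

### A.5. The fit on the significant lag

Let $\hat f_\lambda$ be the smoothing spline of $Y$ on lag 1. Put

$$\delta_\lambda=\mu-\hat f_\lambda,\qquad r_\lambda=\varepsilon+\delta_\lambda,\qquad R(\lambda)=\|r_\lambda\|_n^2,\qquad q(\lambda)=1-n^{-1}-\tau\{D_1(\lambda)+F\}.$$

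Let $\hat\lambda$ minimize $R/q^2$ subject to $q>0$. We write $\hat f$, $\delta$ and $r$ for the values at $\hat\lambda$.

*Lemma 5.* Uniformly over the minimizers $\hat\lambda$:

(i) $\hat\lambda\to0$, $R(\hat\lambda)\to\sigma^2$ and $q(\hat\lambda)\to1$;

(ii) $\tau\hat\lambda^{-1/4}\lesssim A(\hat\lambda)$, $J(\delta)\to0$ and $\hat\lambda\lesssim\tau^{4/9}$;

(iii) $\|\delta\|_n^2+\|\delta\|_{\lambda_0}^2\lesssim\tau^{4/5}$;

(iv) if the bias index is $\beta$, then $\hat\lambda\le\tau^{4/(4\beta+1)+o(1)}$.

*Proof.* Put $\nu_\lambda^2=\langle\varepsilon,S_1(\lambda)\varepsilon\rangle_n$. By equation (8), $|\langle\varepsilon,g\rangle_n|\le\nu_\lambda\|g\|_{n,\lambda}$. The normal equations take the equivalent forms

$$\langle r_\lambda,g\rangle_n=\lambda J(\hat f_\lambda,g),\qquad\langle\delta_\lambda,g\rangle_{n,\lambda}=\lambda J(\mu,g)-\langle\varepsilon,g\rangle_n.\tag{15}$$

Taking $g=\delta_\lambda$ gives

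$$\|\delta_\lambda\|_{n,\lambda}\le\{\lambda J(\mu)\}^{1/2}+\nu_\lambda.\tag{16}$$

For $\lambda\ge\lambda_0$, lemma 4(i) shows that $\|g\|_{n,\lambda}/\|g\|_\lambda\to1$ uniformly. Subtracting equation (9) from equation (15) and taking $g=\delta_\lambda-b_\lambda$ then gives

$$\|\delta_\lambda-b_\lambda\|_\lambda\le2\nu_\lambda+2n^{-1/80}A(\lambda)^{1/2},\qquad\lambda\ge\lambda_0.\tag{17}$$

Let $\lambda_1\to0$ with $\lambda_1\ge\tau^{4/5}$; note that $\tau^{4/5}/\lambda_0\to\infty$. Then $q(\lambda_1)\to1$ and $q(\hat\lambda)\le q(\lambda_1)+C\tau\lambda_1^{-1/4}$. Compare the criterion at $\hat\lambda$ with that at $\lambda_1$, and bound $R(\lambda_1)$ by inequality (17). This yields

$$R(\hat\lambda)\le\|\varepsilon\|_n^2+C\{A(\lambda_1)+\tau\lambda_1^{-1/4}\}.\tag{18}$$

*Part (i).* The function $R$ is non-decreasing. By inequality (16), $R(\lambda_-)\to\sigma^2$. By inequality (17), $R(\lambda)\to\sigma^2+B(\lambda)>\sigma^2$ for each fixed $\lambda\in(0,1]$. Thus inequality (18) forces $\hat\lambda\to0$ and $R(\hat\lambda)\to\sigma^2$. Also $1\ge q(\hat\lambda)^2\ge q(\lambda_1)^2R(\hat\lambda)/R(\lambda_1)\to1$.

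*Part (ii).* The derivative of $R/q^2$ vanishes at $\hat\lambda$. With $S=S_1(\hat\lambda)$, this says that

$$\langle r,Sr\rangle_n=\frac{\tau R(\hat\lambda)}{q(\hat\lambda)}\operatorname{tr}\{S(I-S)\}\asymp\tau\hat\lambda^{-1/4}.\tag{19}$$

The left-hand side is at most $2\nu_{\hat\lambda}^2+2\|\delta\|_n^2$, and $\nu_{\hat\lambda}^2=o(\tau\hat\lambda^{-1/4})$. Hence $\tau\hat\lambda^{-1/4}\lesssim\|\delta\|_n^2$. Inequality (16) now gives $\hat\lambda\ge c\tau^{4/5}$, so inequality (17) applies at $\hat\lambda$. It gives

$$\tau\hat\lambda^{-1/4}\lesssim A(\hat\lambda),\qquad\|\delta\|_{\hat\lambda}^2\lesssim A(\hat\lambda).$$

In particular $J(\delta)\lesssim A(\hat\lambda)/\hat\lambda\to0$, and so $J(\hat f,\mu)\to J(\mu)>0$. Taking $g=\mu$ in equations (8) and (15) gives $\langle r,Sr\rangle_n\ge c\hat\lambda^2$. By expression (19), $\hat\lambda\lesssim\tau^{4/9}$.

*Part (iii).* Take $\lambda_1=\tau^{4/5}$ in inequality (18). Since $J(\delta)\to0$,

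$$\|\delta\|_{n,\lambda_1}^2\le2|\langle\varepsilon,\delta\rangle_n|+C\lambda_1\le2\nu_{\lambda_1}\|\delta\|_{n,\lambda_1}+C\lambda_1.$$

As $\nu_{\lambda_1}^2=o(\lambda_1)$, we obtain $\|\delta\|_{n,\lambda_1}^2\lesssim\lambda_1$. Lemma 4(i) gives the assertion.

*Part (iv).* Take $\lambda_1=\tau^{4/(4\beta+1)}$, so that $\tau\lambda_1^{-1/4}=\lambda_1^\beta$. Suppose that $\hat\lambda\ge\lambda_1^{1-\eta}$ for a fixed $\eta\in(0,1)$. Then $\nu_{\hat\lambda}^2\le\hat\lambda^{\beta/(1-\eta)}$ and $n^{-1/80}\le\hat\lambda^{1/80}$, whereas both $A(\hat\lambda)$ and $B(\hat\lambda)$ equal $\hat\lambda^{\beta+o(1)}$.

Inequality (17) and lemma 4(i) therefore give $\|\delta\|_n^2=B(\hat\lambda)\{1+o(1)\}$ and $\langle\varepsilon,\delta\rangle_n=o\{B(\hat\lambda)\}$. Hence $R(\hat\lambda)-\|\varepsilon\|_n^2\ge\lambda_1^{(1-\eta)\beta+o(1)}$. Inequality (18) bounds the same quantity by $\lambda_1^{\beta+o(1)}$, which is a contradiction for large $n$. ∎

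### A.6. The bias is always visible from lag 2

*Lemma 6.* Under assumption (a) there is a smooth compactly supported $h$ with $T_2h\in\mathbb H$ and $J(\mu,T_2h)\ne0$.

*Proof.* We have

$$\partial_x^2w(x,m)=w(x,m)\big[\{m/\sigma^2-(\log Z)'(x)\}^2-(\log Z)''(x)\big].$$

Consequently $\int|\partial_x^2w\{x,\mu(y)\}|\,p(y)\,dy\le2(\log Z)''(x)$. The right-hand side is non-negative and bounded, and it is integrable because $(\log Z)'$ is bounded. It is therefore square integrable. For bounded $h$ it follows that $T_2h\in\mathbb H$ and, by Fubini's theorem,

$$J(\mu,T_2h)=\int h(y)\Psi\{\mu(y)\}p(y)\,dy,\qquad\Psi(m)=\int\mu''(x)\,\partial_x^2w(x,m)\,dx.$$

If the lemma is false, then $\Psi\{\mu(y)\}=0$ for almost all $y$.

Let $\mathcal I=(\inf\mu,\sup\mu)$. For $m$ in a compact subset of $\mathcal I$, the variable $\mu(Y_t)$ lies above $m$, and also below $m$, by a fixed margin with probability bounded away from 0. Hence $Z(x)\ge c\exp(xm/\sigma^2+c|x|)$, with $c$ depending on the subset. Thus $w(x,m)$ and its $x$-derivatives decay exponentially in $|x|$, locally uniformly for complex $m$ with real part in $\mathcal I$. The function $\Psi$ is holomorphic on this strip. By continuity of $\mu$ it vanishes on $\mathcal I$, and hence on the whole strip.

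Fix $m_0\in\mathcal I$ and put $\omega(x)=w(x,m_0)>0$. Evaluating $\Psi$ at $m_0+i\sigma^2u$ gives

$$\int\mu''(x)\{e^{iux}\omega(x)\}''\,dx=0,\qquad u\in\mathbb R.$$

For any smooth compactly supported $g$, integrate this identity against the Fourier transform of $g/\omega$. We obtain $J(\mu,g)=0$. So $\mu$ has zero fourth derivative as a distribution and is a polynomial. This contradicts assumption (a). ∎

### A.7. Proof of theorem 1

We begin with two observations that serve both theorems. Suppose that lag $j\ge2$ is added to the fit $\hat f$, with parameter $\lambda$. Put

$$G_j(\lambda)=\langle r,S_j(\lambda)r\rangle_n,\qquad P_j(\lambda)=\tau\{D_j(\lambda)+F\}.$$

The numerator of criterion (3) decreases by $\Delta=\langle r,(2S_j-S_j^2)r\rangle_n$, which lies between $G_j$ and $2G_j$. If $P_j\ge q(\hat\lambda)$, the new criterion is infinite. Otherwise it decreases or increases according as $\Delta/R(\hat\lambda)$ is larger or smaller than $1-\{1-P_j/q(\hat\lambda)\}^2$. This last quantity lies between $P_j/q(\hat\lambda)$ and $2P_j/q(\hat\lambda)$. By lemma 5(i), the criterion therefore strictly decreases if $P_j\to0$ and $G_j/P_j\to\infty$, and strictly increases if $G_j/P_j\to0$.

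Next, for $h\in\mathbb H$,

$$\langle r,h_{[j]}\rangle_n-\langle r,T_jh\rangle_n=\langle\varepsilon,h_{[j]}\rangle_n-\langle\varepsilon,T_jh\rangle_n+\langle\delta,h_{[j]}-T_jh\rangle_n.$$

Apply lemmas 3(ii), 4 and 5(iii), noting that $n^{-1/2}\tau^{4/5}=o(\tau)$. Uniformly in $h$ and $\lambda\in[\lambda_0,1]$, we obtain

$$\{\langle r,h_{[j]}\rangle_n-\langle r,T_jh\rangle_n\}^2\le o(\tau\lambda^{-1/4})\,\|h\|_\lambda^2.\tag{20}$$

Now assume the conditions of theorem 1. In case (i), $A(\lambda)=o(\lambda^{7/4})$, so lemma 5(ii) gives $\tau=o(\hat\lambda^2)$. In case (ii) it gives $\hat\lambda^2\ge c\tau^{8/(4\beta+1)}=c\tau^{1-\gamma(\beta)}$. In both cases

$$\tau(1+F)=o(\hat\lambda^2).$$

Take $h$ from lemma 6 and $\lambda=1$. By expressions (15) and (20), and because $J(\delta)\to0$,

$$\langle r,h_{[2]}\rangle_n=\hat\lambda J(\hat f,T_2h)+o(\tau^{1/2})=\hat\lambda\{J(\mu,T_2h)+o(1)\}.$$

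Equation (8) gives $G_2(1)\ge c\hat\lambda^2$, whereas $P_2(1)\le C\tau(1+F)$. So adding lag 2 strictly lowers the criterion, for every minimizer $\hat\lambda$.

Suppose that a run settles on $\{1\}$. After it has done so, lag 1 is updated again, and from then on the fit is $\hat f$ for some minimizer $\hat\lambda$. The next update of lag 2 admits that lag. This is a contradiction. ∎

### A.8. Proof of theorem 2

#### A.8.1. Underfitting

The optimal criterion for lag 1 alone tends to $\sigma^2$, whereas that of the empty state tends to $\operatorname{var}(Y_t)>\sigma^2$.

Put $v=\varepsilon+e$, so that $v_t=Y_t-E(Y_t\mid Y_{t-2})$. Both $\langle Y,v\rangle_n$ and $\|v\|_n^2$ tend to $E(v_t^2)=\sigma^2+E(e_t^2)$. This exceeds $\sigma^2$, because $\mu$ is continuous and not constant. For $j\ge2$, lemma 3(ii) gives

$$|\langle S_j(\lambda)Y,v\rangle_n|\le\|Y\|_n\langle v,S_j(\lambda)v\rangle_n^{1/2}=o(1)$$

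uniformly in $\lambda\ge\lambda_-$. By the Cauchy–Schwarz inequality, $\|Y-S_j(\lambda)Y\|_n^2\ge E(v_t^2)-o(1)$.

Hence the standard start selects lag 1, with fit $\hat f$. Later updates of lag 1 retain it as long as no other lag has entered.

#### A.8.2. Overfitting

It remains to show that $G_j(\lambda)=o\{P_j(\lambda)\}$ uniformly for $j\ge2$ and $\lambda\ge\lambda_-$. We have $\tau(1+F)\ge\tau^{1-\gamma}$. By lemma 5(ii) in case (i), and lemma 5(iv) in case (ii), there is an $\eta>0$ such that

$$\hat\lambda^{2-\eta}=o\{\tau(1+F)\}.\tag{21}$$

Take $L^2=8\sigma^2\log(1/\hat\lambda)$. Since $J(\hat f)$ is bounded, expressions (7) and (15) give

$$|\langle r,\chi_LT_jh\rangle_n|=\hat\lambda|J(\hat f,\chi_LT_jh)|\le C\hat\lambda e^{CL}\|h\|.$$

For the tails, inequality (7) gives

$$\|(1-\chi_L)T_jh\|_n^2\le C\|h\|^2e^{-L^2/(4\sigma^2)}\,\frac1n\sum_t\exp\Big(C|Y_{t-1}|+\frac{Y_{t-1}^2}{4\sigma^2}\Big)\le C\hat\lambda^2\|h\|^2,$$

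because the summands have finite mean by expression (6). Now $\|r\|_n$ is bounded and $e^{CL}=\hat\lambda^{-o(1)}$. Hence

$$\langle r,T_jh\rangle_n^2\lesssim\hat\lambda^{2-\eta}\|h\|^2.\tag{22}$$

We consider three ranges of $\lambda$.

For $\lambda_0\le\lambda\le1$, expressions (8) and (20)–(22), with lemmas 3(i) and 4(i), give

$$G_j(\lambda)\lesssim\hat\lambda^{2-\eta}+o(\tau\lambda^{-1/4})=o\{P_j(\lambda)\}.$$

For $1<\lambda\le\infty$, we have $G_j(\lambda)\le G_j(1)=o\{\tau(1+F)\}$ and $P_j(\lambda)\ge\tau(1+F)$.

For $\lambda_-\le\lambda<\lambda_0$, lemmas 3(ii) and 5(iii) give

$$G_j(\lambda)\le2\langle\varepsilon,S_j(\lambda)\varepsilon\rangle_n+2\|\delta\|_n^2\le o(\tau\lambda^{-1/4})+C\tau n^{1/5}.$$

This is $o\{P_j(\lambda)\}$ because $\lambda^{-1/4}\ge n^{5/24}$.

Thus every way of adding a false lag strictly increases the criterion, and the lag set remains $\{1\}$. ∎
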